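\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\size}{\operatorname{size}}

\title{Scaling Laws for Learned Micro Solvers\\ in Two-Dimensional Rough-Wall Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
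\maketitle

\begin{abstract}
A learned micro solver approximates the map from a rough wall to the Riesz representors that determine its slip amount. We study how the training set and the network must grow as the tolerance $\delta$ decreases, for two-dimensional Stokes flow in a periodic micro domain. We construct a kernel for which Gaussian process regression reaches the tolerance from $\delta^{-C}$ examples, with $C$ an absolute constant, for every distribution of walls that lie in a fixed layer and leave the fluid simply connected. Slopes and curvatures may be unbounded, overhangs are allowed, and one training set of this size serves all such walls at once. A Fourier neural operator acting on a pixel image of the wall attains the same uniform accuracy with $O(\log(1/\delta))$ channels and layers. In contrast, on graphs in a $\beta$-H\"older ball with $0<\beta<1$, the smallest network with one hidden layer acting on the wall height has size $\exp(\delta^{-(1-\beta)/(2\beta)+o(1)})$, where size counts neurons and their variation norms. For a suitable distribution of these walls, the same lower bound holds for the number of examples needed by a squared exponential kernel in any given Hilbert metric. It also holds for Mat\'ern kernels, unless the nugget is doubly exponentially small.
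\end{abstract}

\section{Introduction}
The effect of a finely textured wall on a viscous flow is usually represented by a \emph{Navier slip condition} on a nearby smooth wall. This is justified by homogenization for periodic roughness \cite{JM} and for stationary random roughness \cite{BG,HLZ}. The \emph{heterogeneous multiscale method} (HMM) of Carney and Engquist \cite{CE} obtains the \emph{slip amount} from local Stokes problems, which can dominate the cost of a simulation.

Str\"om, Tornberg and \"Oktem \cite{STO} observed that each local problem enters the HMM only through two \emph{Riesz representors}, which depend on the geometry alone. They trained a \emph{Fourier neural operator} (FNO) \cite{Li} to predict them, and related the training loss to the macroscopic error. Three questions remain from their work. Their networks deteriorate on walls with higher curvature or overhangs, and they expect that a new roughness distribution requires new training. They leave open how channels and depth scale with the accuracy. Finally, they suggest that \emph{Gaussian process regression} (GPR) might yield a scaling law for the amount of training data. We address these questions for the periodic micro problem used in the analysis of \cite{CE,STO}.

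General results on operator learning do not answer them. Universality is known for shallow operator networks \cite{CC} and for FNOs \cite{KLM}. Exponential lower bounds on parameters \cite{LS} and data \cite{KLMh} are known for the worst operator in a smoothness class, which says nothing about one given operator. Algebraic rates for shape-to-solution maps are available for parametrized deformations of a reference domain, by \emph{shape holomorphy} \cite{CSZ,HS}; see \cite{Han} for an approach through boundary integral kernels. These do not give estimates that are uniform over walls of unbounded slope.

Exponential separations between one and two hidden layers go back to \cite{Haj} for threshold circuits and to \cite{ES} for neural networks. Closest to our lower bounds are the bounds of Safran, Reichman and Valiant for the maximum function \cite{SRV}, and of Kothari and Livni for learning conjunctions with Euclidean kernels \cite{KL}.

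\subsection{Outline and Contributions}
Section~\ref{sec:micro} defines the micro problem. In Section~\ref{sec:expansion} we show that the representors are, up to an error $\delta$, a combination of $\delta^{-C}$ tests of the form ``this chain of dyadic squares lies in the fluid''. The chains and coefficients are the same for all simply connected fluid domains whose wall lies in a fixed layer. Section~\ref{sec:models} describes the learning methods, and Section~\ref{sec:analysis} contains the main results.
\begin{itemize}
\item GPR with a kernel built from these chains needs $\delta^{-C}$ examples for every distribution of such domains, and one training set works for all of them (Theorem~\ref{thm:data}).
\item An FNO on a two-dimensional grid with $\delta^{-C}$ points needs $O(\log(1/\delta))$ channels and layers on the same class. On H\"older graphs, two hidden layers of polynomial size suffice (Theorem~\ref{thm:deep}).
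\item On $\beta$-H\"older graphs with $\beta<1$, networks with one hidden layer and the usual radial kernels, applied to the wall height, have exponential cost for a suitable distribution. For networks we determine the exponent (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds use multilevel frames in the sense of \cite{BPX,Os}, a Hardy inequality of the type due to Ancona \cite{An}, and the familiar device of unrolling a solver into a network \cite{KLM,MS}. The lower bounds adapt the trace norm method for set disjointness \cite{Raz,Sh}, together with the use of Markov's inequality in \cite{NS}. Our contributions are the expansion that is uniform in the wall, an encoding of disjointness in the slip amount that a prescribed metric cannot detect, and the resulting scaling laws. Section~\ref{sec:discussion} discusses limitations. Technical proofs are in the appendix.

\section{A Periodic Micro Problem}\label{sec:micro}
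Let $\T=\R/\Z$ and $S=\T\times(-1,1)$, with coordinates $(x,y)$ and unit vectors $e_x,e_y$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise. Throughout, $0<\delta\le1/2$.

\begin{setting}
A domain $\Omega\subset\R^2$ is \emph{admissible} if it is open, simply connected, $1$-periodic in $x$, and
\[
\R\times(-\tfrac12,1)\subset\Omega\subset\R\times(-1,1).
\]
A continuous function $\varphi\colon\T\to[-1,-\frac12]$ is identified with the admissible domain $\{\varphi(x)<y<1\}$. For $0<\beta\le1$, we let $\W_\beta$ be the set of such functions with $|\varphi(x)-\varphi(x')|\le|x-x'|^\beta$, and put
\[
\kappa:=\frac{1-\beta}{2\beta}.
\]
\end{setting}

\subsection{Stokes Flow and Riesz Representors}
The micro problem is the Stokes system in $\Omega$ with periodic velocity and pressure, no slip on the wall, and smooth velocity $h$ on the \emph{lid} $y=1$, where $\int_\T h\cdot e_y=0$. To allow irregular walls we use a stream function, so that the velocity is $(\partial_y\psi_h,-\partial_x\psi_h)$. Let
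\[
a(u,v):=\int_S\nabla^2u:\nabla^2v,\qquad \|u\|_a^2:=a(u,u).
\]
On functions that vanish with their gradient at $y=-1$, this norm is equivalent to that of $H^2(S)$. Fix smooth functions $\Theta_0(y),\Theta_1(y)$ that vanish for $y\le0$ and equal $1$ and $y-1$, respectively, near the lid. Let $C_c^\infty(\Omega)$ denote the smooth periodic functions whose support in one period is compact in $\Omega$. Let $H(\Omega)$ be the closure of $\R\Theta_0+C_c^\infty(\Omega)$; the multiple of $\Theta_0$ accounts for the free horizontal flux.

Let $\Phi_h$ be the stream function of the flow in the flat channel $S$, vanishing at $y=-1$. Fix a smooth $\zeta(y)$ equal to $0$ for $y\le-\frac14$ and to $1$ for $y\ge0$. The micro solution is the unique
\[
\psi_h\in\zeta\Phi_h+H(\Omega)\quad\text{with}\quad a(\psi_h,u)=0\ \text{ for all }u\in H(\Omega).
\]
For smooth walls this is the classical solution. We write $\psi:=\psi_{e_x}$ and note that $\psi\in\Theta_1+H(\Omega)$.

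Let $m_h(y):=\int_\T\partial_y\psi_h\,dx$ be the mean horizontal velocity. Following \cite{STO}, with the evaluation line at $y=0$, the Riesz representors are defined by $\langle r_1,h\rangle=m_h(0)$ and $\langle r_2,h\rangle=m_h'(0)$. Here $\langle\cdot,\cdot\rangle$ is the $L^2(\T)$ pairing, and the vertical components are normalized to have mean zero. Testing with functions of $y$ shows that $m_h$ is affine on $(-\frac12,1)$. Hence $r_1=e_x-r_2$, and it suffices to learn
\[
r(\Omega):=r_2\in E:=H^1(\T,\R^2).
\]
The $H^1$ norm is also the one underlying the loss in \cite{STO}.

\begin{lemma}\label{lem:rep}
Define $\Rop u$ by $\langle\Rop u,h\rangle=-a(u,(1-\zeta)\Phi_h)$, with the same normalization. Then $\Rop$ is independent of $\Omega$, commutes with horizontal translations, and satisfies $\|\Rop u\|_E\le C\|u\|_a$ and $\Rop\Theta_1=0$. Moreover, $r(\Omega)=\frac12e_x+\Rop\psi$.
\end{lemma}
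\begin{proof}
In the flat channel, the $n$th Fourier mode of $\Phi_h$ and its derivatives up to order three are bounded on $y\le0$ by $C(1+|n|)^4e^{-2\pi|n|}|\hat h(n)|$, by separation of variables. Therefore
\begin{equation}\label{eq:smooth}
\|(1-\zeta)\Phi_h\|_{C^3(\overline S)}\le C\|h\|_{H^{-1}(\T)},
\end{equation}
and the properties of $\Rop$ follow. Since $m_h'$ is constant on $(0,1)$, orthogonality gives
\begin{equation}\label{eq:recip}
m_h'(0)=a(\psi_h,\Theta_1)=a(\psi_h,\psi)=a(\zeta\Phi_h,\psi)=a(\Phi_h,\psi)+\langle\Rop\psi,h\rangle.
\end{equation}
The space $H(\Omega)$ is contained in the test space of the flat channel, so $a(\Phi_h,\psi)=a(\Phi_h,\Theta_1)=\frac12\langle e_x,h\rangle$.
\end{proof}

\subsection{Drag and Slip Amount}
For the shear flow $h=e_x$, the \emph{drag} and the \emph{slip amount} are
\[
g(\Omega):=\langle r(\Omega),e_x\rangle=\min_{u\in\Theta_1+H(\Omega)}\|u\|_a^2,\qquad
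\alpha(\Omega):=\frac{\langle r_1,e_x\rangle}{\langle r_2,e_x\rangle}=\frac1{g(\Omega)}-1,
\]
where the minimum formula follows from \eqref{eq:recip}. The drag decreases as $\Omega$ grows, and a flat wall at height $y_0$ has $\alpha=-y_0$. Thus $\frac12\le g\le\frac23$ and $\frac12\le\alpha\le1$. An error $\delta\le\frac14$ in $r$ causes an error at most $\delta$ in $g$ and $8\delta$ in $\alpha$.

\begin{lemma}\label{lem:compare}
Let $\varphi,\tilde\varphi\colon\T\to[-1,-\frac12]$ be continuous.
\begin{enumerate}[(i)]
\item $|g(\varphi)-g(\tilde\varphi)|\le C\|\varphi-\tilde\varphi\|_\infty$.
\item If $\varphi$ has period $\ell$, where $1/\ell$ is an integer, then $0\le\alpha(\varphi)+\max\varphi\le\ell/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\section{Expanding the Riesz Representors}\label{sec:expansion}
We keep one dictionary of functions fixed and let the wall decide which of them are switched on. This avoids mapping $\Omega$ to a reference domain.

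\subsection{Masked Multilevel Frames}
Let $\mathsf B$ be the centered cubic B-spline, supported in $[-2,2]$. For $j\ge3$ and $z\in2^{-j}\Z^2$, with $z_1$ taken modulo $1$ and $|z_2|\le1-2^{1-j}$, put $\lambda=(j,z)$ and
\[
B_\lambda(x,y):=2^{-j}\,\mathsf B(2^j(x-z_1))\,\mathsf B(2^j(y-z_2)),
\]
periodized in $x$. We call $|\lambda|:=j$ the \emph{level}. We add one index $*$ with $|{*}|:=0$ and $B_*:=\Theta_0$, and denote the resulting index set by $\Lambda$. Let $d(z)$ be the distance from $z$ to $\R^2\setminus\Omega$ in the maximum norm.

\begin{definition}
The index $*$ is \emph{safe}, and $(j,z)$ is safe if $d(z)\ge8\cdot2^{-j}$. A \emph{mask} for $\Omega$ is any $D\in[0,1]^\Lambda$ with $D_\lambda=1$ for safe $\lambda$, and $D_{(j,z)}=0$ whenever $d(z)\le3\cdot2^{-j}$. We also regard $D$ as a diagonal matrix.
\end{definition}
Note that $B_\lambda\in H(\Omega)$ whenever $D_\lambda>0$. Define
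\[
A_{\lambda\mu}:=a(B_\lambda,B_\mu),\qquad f_\lambda:=a(\Theta_1,B_\lambda),\qquad v_\lambda:=4^{-|\lambda|}.
\]
Let $w_{\lambda\mu}:=4^{-||\lambda|-|\mu||}$ if the supports of $B_\lambda$ and $B_\mu$ meet or one index is $*$, and $w_{\lambda\mu}:=0$ otherwise. None of these quantities depends on $\Omega$.

\begin{lemma}\label{lem:gram}
We have $|A_{\lambda\mu}|\le Cw_{\lambda\mu}$ and $|f_\lambda|+\|\Rop B_\lambda\|_E\le Cv_\lambda$. With $\Sigma:=\operatorname{diag}(2^{|\lambda|/2})$, the matrices $w$, $\Sigma w\Sigma^{-1}$ and $(w_{\lambda\mu}^{3/4})$ are bounded on $\ell^2(\Lambda)$, and the vectors $\Sigma v$ and $(v_\lambda^{3/4})$ belong to $\ell^2(\Lambda)$.
\end{lemma}

\begin{lemma}\label{lem:frame}
For every admissible $\Omega$ and every $u\in H(\Omega)$,
\[
\sum_{\lambda\ \mathrm{safe}}a(u,B_\lambda)^2\ge c\|u\|_a^2 .
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:frame}. They give an iteration whose rate does not depend on the wall.

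\begin{proposition}\label{prop:iteration}
Let $\tau:=1/\|A\|$. For each $\delta$ there are integers $k,L\le C\log(1/\delta)$ with the following property. Let $\Omega$ be admissible, let $D$ be a mask for it, and let $D^L$ be $D$ with all entries of level above $L$ set to zero. Then the iterates
\begin{equation}\label{eq:iteration}
c^0=0,\qquad c^{i+1}=c^i-\tau D^L(Ac^i+f)
\end{equation}
satisfy $\|r(\Omega)-\frac12e_x-\sum_\lambda c^k_\lambda\Rop B_\lambda\|_E\le\delta$.
\end{proposition}
\begin{proof}
Let $\bar c^{\,i}$ be the iterates with $D$ in place of $D^L$, and put $\psi^i:=\Theta_1+\sum_\lambda\bar c^{\,i}_\lambda B_\lambda$. The operator $Tu:=\sum_\lambda D_\lambda a(u,B_\lambda)B_\lambda$ is self-adjoint on $H(\Omega)$, and $cI\le T\le\|A\|I$ by Lemmas~\ref{lem:gram} and~\ref{lem:frame}. Since $a(\psi,B_\lambda)=0$ when $D_\lambda>0$, we have $\psi^{i+1}-\psi=(I-\tau T)(\psi^i-\psi)$. Hence $\|\psi^k-\psi\|_a\le Ce^{-ck}$.

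The residual $s^i:=A\bar c^{\,i}+f$ satisfies $s^{i+1}=(I-\tau AD)s^i$, so $\|\Sigma s^i\|\le C^{i+1}$ by Lemma~\ref{lem:gram}. Thus $\|(D-D^L)s^i\|\le C^{i+1}2^{-L/2}$. From
\[
\bar c^{\,i+1}-c^{i+1}=(I-\tau D^LA)(\bar c^{\,i}-c^i)-\tau(D-D^L)s^i
\]
and $\|I-\tau D^LA\|\le2$ we get $\|\bar c^{\,k}-c^k\|\le C^k2^{-L/2}$. By Lemma~\ref{lem:rep}, the error in $r$ is at most $Ce^{-ck}+C^k2^{-L/2}$. Choose first $k$ and then $L$.
\end{proof}

\subsection{Chains of Squares}
A \emph{chain} is a finite sequence $\gamma=(\lambda_1,\dots,\lambda_m)$ in $\Lambda$. We put
\[
D_\gamma:=\prod_{i=1}^mD_{\lambda_i},\qquad
p_\gamma:=p_\emptyset\,\theta^m\,v_{\lambda_1}w_{\lambda_1\lambda_2}\cdots w_{\lambda_{m-1}\lambda_m}v_{\lambda_m}\quad(m\ge1),
\]
and $D_\emptyset:=1$. By Lemma~\ref{lem:gram} and a geometric series, we can fix an absolute $\theta>0$ such that $\sum_\gamma p_\gamma^{3/4}<\infty$. We choose $p_\emptyset$ so that $\sum_\gamma p_\gamma=1$.

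\begin{proposition}\label{prop:chains}
For each $\delta$ there are coefficients $c_\gamma\in E$ with $\|c_\gamma\|_E\le\delta^{-C}p_\gamma$ such that
\[
\Bigl\|r(\Omega)-\sum_\gamma c_\gamma D_\gamma\Bigr\|_E\le\delta
\]
for every admissible $\Omega$ and every mask $D$ for $\Omega$. At most $\delta^{-C}$ coefficients are nonzero, and their chains have length and levels at most $C\log(1/\delta)$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:iteration} with $\delta/2$. Solving \eqref{eq:iteration} gives
\[
c^k=\sum_{m=1}^k\binom km(-\tau)^m(D^LA)^{m-1}D^Lf .
\]
This is an expansion of the stated form, with $c_\emptyset=\frac12e_x$ and
\[
c_\gamma=\binom km(-\tau)^m(\Rop B_{\lambda_1})A_{\lambda_1\lambda_2}\cdots A_{\lambda_{m-1}\lambda_m}f_{\lambda_m}
\]
for chains of length $m\le k$ and levels at most $L$. Lemma~\ref{lem:gram} gives $\|c_\gamma\|_E\le C^kp_\gamma$. For $t>0$, at most $Ct^{-3/4}$ chains have $p_\gamma\ge t$, and the others have total probability at most $Ct^{1/4}$. Discarding the latter, with $t$ a sufficiently high power of $\delta$, adds at most $\delta/2$ to the error.
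\end{proof}

\section{Learning the Riesz Representors}\label{sec:models}
The map $r$ is a fixed object, so the cost of learning it is meaningful only relative to a class of models. We consider the following classes.

\subsection{Gaussian Process Regression}
Given a kernel $\mathcal K$, domains $\Omega_1,\dots,\Omega_K$ and a \emph{nugget} $\nu>0$, the GPR prediction is
\begin{equation}\label{eq:gpr}
\hat r_K(\Omega):=\sum_{i,j=1}^K\mathcal K(\Omega,\Omega_i)\bigl[(G+\nu I)^{-1}\bigr]_{ij}\,r(\Omega_j),\qquad G_{ij}:=\mathcal K(\Omega_i,\Omega_j).
\end{equation}

\begin{definition}
Let $Q_\gamma$ be the union of the closed squares $z+2^{-j}[-4,4]^2$ over the entries $(j,z)$ of $\gamma$. The \emph{chain kernel} is
\[
\mathcal K(\Omega,\Omega'):=\sum_\gamma p_\gamma\,\mathbf 1[Q_\gamma\subset\Omega]\,\mathbf 1[Q_\gamma\subset\Omega'].
\]
\end{definition}
This is the probability that a random chain of squares fits in both domains. Its definition involves no solution of a differential equation.

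\begin{definition}
A \emph{radial kernel} on graphs has the form $\Psi(t\,q(\varphi-\tilde\varphi))$. Here $t>0$, $q$ is a nonnegative quadratic form on $C(\T)$, and $\Psi$ is the Laplace transform of a probability measure on $[0,\infty)$. We require $1-\Psi(s)\le C_\Psi s^{a}$ and $\Psi(s)\le C_\Psi s^{-a}$ for some $a>0$ and all $s>0$.
\end{definition}
This includes the squared exponential, Mat\'ern and rational quadratic kernels. The form $q$ can be the squared $L^2$ norm, or any weighted squared distance between point values, Fourier coefficients or principal components.

\subsection{Neural Architectures}
\begin{definition}
A \emph{shallow network} is a map $F(\varphi)=\sum_{i=1}^N\sigma_i(\mathcal L_i\varphi)$, with linear functionals $\mathcal L_i$ on $C(\T)$ and functions $\sigma_i\colon\R\to\R$. Its \emph{size} on $\W_\beta$ is
\[
\size(F):=N+\sum_{i=1}^N\Bigl(\sup_{I_i}|\sigma_i|+\operatorname{Var}_{I_i}\sigma_i\Bigr),\qquad I_i:=\mathcal L_i(\W_\beta).
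\]
\end{definition}
A ReLU or sigmoidal network with $N$ neurons, $J$ point values as inputs and parameters bounded by $R\ge1$ has size $O(NJR^2)$. The definition covers the drag predicted by the architecture of \cite{CC}, by random ridge features, and by a discretized FNO that acts on $\varphi$ with one activation layer.

For general domains we use an FNO on the periodic grid $G_L:=2^{-L}\Z^2/(\Z\times4\Z)$, with $y\in[-2,2)$. A block maps a vector-valued grid function $u$ to $\relu(\mathsf k*u+\mathsf b)$, where $\mathsf k$ is a matrix-valued kernel and $\mathsf b$ a bias function. All Fourier modes of the grid are retained, and the last block has no activation. The input is the \emph{pixel image} $I_\Omega$, which equals $1$ at $z$ if the closed square of side $2^{-L}$ centered at $z$ meets $\R^2\setminus\Omega$, and $0$ otherwise.

\section{Error and Complexity Analysis}\label{sec:analysis}
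\subsection{A Polynomial Law for the Training Data}
By a random admissible domain we mean one for which the events $\{Q_\gamma\subset\boldsymbol\Omega\}$ are measurable. Then $r(\boldsymbol\Omega)$ is measurable by Proposition~\ref{prop:chains}.

\begin{theorem}\label{thm:data}
Let $\hat r_K$ be given by \eqref{eq:gpr} with the chain kernel and $\nu=1$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[(i)]
\item If $\boldsymbol\Omega,\boldsymbol\Omega_1,\dots,\boldsymbol\Omega_K$ are independent admissible domains with any common distribution and $K\ge\delta^{-C}$, then
\[
\E\|\hat r_K(\boldsymbol\Omega)-r(\boldsymbol\Omega)\|_E^2\le\delta^2 .
\]
\item Start from the empty training set, and repeatedly add any admissible domain on which the current error exceeds $\delta$. At most $\delta^{-C}$ additions are possible. In particular, there is a training set with $K\le\delta^{-C}$ and
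\[
\sup_{\Omega\ \mathrm{admissible}}\|\hat r_K(\Omega)-r(\Omega)\|_E\le\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We combine Proposition~\ref{prop:chains} with standard identities for ridge regression, as used in \cite{Zh,ZK}. The prediction $\hat r_K$ is the function $F=\sum_\gamma c_\gamma\mathbf 1[Q_\gamma\subset\cdot\,]$ that minimizes
\[
\sum_{i=1}^K\|F(\Omega_i)-r(\Omega_i)\|_E^2+\sum_\gamma\frac{\|c_\gamma\|_E^2}{p_\gamma}.
\]
The minimum is $J_K=\sum_{i,j}[(G+I)^{-1}]_{ij}(r(\Omega_i),r(\Omega_j))_E$. The indicators of the inclusions $z+2^{-j}[-4,4]^2\subset\Omega$ form a mask, for which $D_\gamma=\mathbf 1[Q_\gamma\subset\Omega]$. Proposition~\ref{prop:chains} with tolerance $\delta/3$ therefore gives, for every training set,
\begin{equation}\label{eq:JK}
J_K\le K\delta^2/9+R,\qquad R\le\delta^{-C}.
\end{equation}

Add a domain $\Omega$ to the training set, and let $e:=r(\Omega)-\hat r_K(\Omega)$. The Schur complement of the old block in the enlarged matrix $G+I$ is a number $s\in[1,2]$, because $G$ is positive semidefinite and $\mathcal K\le1$. Block inversion gives
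\begin{equation}\label{eq:update}
J_{K+1}=J_K+\|e\|_E^2/s,\qquad r(\Omega)-\hat r_{K+1}(\Omega)=e/s .
\end{equation}
In (ii), each addition increases $J_K$ by at least $\delta^2/2$. By \eqref{eq:JK}, $K\le3R/\delta^2$.

For (i), regard all $K+1$ domains as a training set. By the second identity in \eqref{eq:update}, each leave-one-out error is at most twice the corresponding training residual. The sum of the squared leave-one-out errors is thus at most $4J_{K+1}$. By exchangeability, the expectation in (i) is at most $4\delta^2/9+4R/(K+1)$.
\end{proof}

\begin{remark}
The proof is unchanged if the kernel is restricted to the at most $\delta^{-C}$ chains that are used at tolerance $\delta/3$. The restricted kernel is a finite sum of polynomially many inclusion tests.
\end{remark}

\subsection{Upper Bounds for Deep Networks}
\begin{theorem}\label{thm:deep}
\leavevmode
\begin{enumerate}[(i)]
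\item There is an FNO with at most $C\log(1/\delta)$ channels and blocks, on a grid with at most $\delta^{-C}$ points, with the following property. For every admissible $\Omega$, its output on $I_\Omega$ contains $g(\Omega)$ and the values of $r(\Omega)$ at the grid points of the lid, each with error at most $\delta$.
\item For $0<\beta\le1$ there is a ReLU network with two hidden layers, acting on point values of $\varphi$, that approximates $g$ within $\delta$ on $\W_\beta$. Its numbers of inputs and neurons, and the magnitudes of its parameters, are at most $\delta^{-C_\beta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:networks}. Take $k,L$ from Proposition~\ref{prop:iteration} with tolerance $c\delta$. Store the entries of level $j$ in one channel, at the points $z$ with $(j,z)\in\Lambda$. Store the entry $*$ in its own channel at the origin. The first block computes
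\[
D_j(z):=\relu\Bigl(\mathbf 1[(j,z)\in\Lambda]-\sum_{|z'-z|_\infty\le4\cdot2^{-j}}I_\Omega(z')\Bigr),\qquad3\le j\le L,
\]
and supplies $D_*$ through its bias. These values lie in $\{0,1\}$. They vanish if $d(z)\le3\cdot2^{-j}$ and equal $1$ at safe indices, so they are the entries of $D^L$ for some mask.

For fixed levels, $a(B_{(j,z)},B_{(j',z')})$ depends only on $z-z'$, so this block of $A$ is a convolution. The row of $*$ is a convolution read at the origin, and its column is a convolution with a function supported there. Hence $s=Ac+f$ is obtained from a convolution and a bias. If $R\ge|s|$ on the grid, then
\[
D^Ls=\relu\bigl(s-R(1-D^L)\bigr)-\relu\bigl(-s-R(1-D^L)\bigr).
\]
One $R$ serves all steps and inputs, since there are finitely many images. A block computes these two terms and passes on $D^L$ and $\relu(\pm c)$. The next iterate is a linear combination of these channels. Thus $k$ blocks with five channels per level perform \eqref{eq:iteration} exactly.

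Finally, $(\Rop B_{(j,z)})(x)$ depends only on $j$ and $(x,1)-z$, by Lemma~\ref{lem:rep}. So the last block can evaluate $\frac12e_x+\sum c^k_\lambda\Rop B_\lambda$ on the lid. It can also evaluate the pairing of this function with $e_x$ at the origin of another channel. The claim follows from the embedding $E\subset C(\T,\R^2)$.
\end{proof}

\subsection{Exponential Laws for Shallow Networks and Radial Kernels}
A model for the representor gives a model of the same type for the drag, by pairing with $e_x$. We therefore state the lower bounds for the scalar targets $g$ and $\alpha$.

\begin{theorem}\label{thm:lower}
Let $0<\beta<1$, let $q$ be a nonnegative quadratic form on $C(\T)$, and fix a radial profile $\Psi$. There are $c,\delta_0>0$, depending only on $\beta$ and $\Psi$, such that for $\delta\le\delta_0$ there is a probability distribution $\mu$ on smooth walls in $\W_\beta$ with the properties (i) and (ii) below. Put
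\[
\mathcal N(\delta):=\exp\Bigl(\frac{c\,\delta^{-\kappa}}{\log(1/\delta)}\Bigr),
\]
and let $F$ approximate either $g$ or $\alpha$ within $\delta$ in $L^2(\mu)$.
\begin{enumerate}[(i)]
\item If $F$ is a shallow network, then $\size(F)\ge\mathcal N(\delta)$. If all its neurons are of the form $c_i\cos(\mathcal L_i\varphi+b_i)$, then $N\ge\mathcal N(\delta)$, whatever the parameters.
\item If $F(\varphi)=c_0+\sum_{i=1}^Kc_i\Psi(t_i\,q(\varphi-\varphi_i))$, with any centers $\varphi_i$ and any $t_i>0$, then
\[
K\log^2\Bigl(2+\sum_{i=1}^K|c_i|\Bigr)\ge\mathcal N(\delta).
\]
For $\Psi(s)=e^{-s}$ we have $K\ge\mathcal N(\delta)$, whatever the coefficients.
\item Conversely, for $0<\beta\le1$ and every $\delta$, there is a shallow network with cosine neurons that approximates $g$ within $\delta$ uniformly on $\W_\beta$ and has size at most
\[
\exp\bigl(C_\beta\,\delta^{-\kappa}\log^{5/2}(1/\delta)\bigr).
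\]
\end{enumerate}
\end{theorem}

By (i) and (iii), the least size of a shallow network with uniform error $\delta$ for the drag is $\exp(\delta^{-\kappa+o(1)})$ when $\beta<1$. For GPR, the coefficients of the predicted drag satisfy $\sum|c_i|\le K/\nu$, so (ii) gives
\[
K\log^2(2+K/\nu)\ge\mathcal N(\delta).
\]
Neither tuning the length scale nor choosing the training walls adaptively avoids this bound. If uniform accuracy on $\W_\beta$ is required, it persists when $q$ is also fitted to the data.

We prove (i) and (ii) in the next three subsections, and (iii) in Appendix~\ref{app:networks}. The idea is to superpose two patterns of narrow spikes. A spike of double height appears where they overlap, and the slip amount detects it by Lemma~\ref{lem:compare}. A small correction makes the two patterns orthogonal with respect to $q$.

\subsubsection{A Family of Walls}
Let $\ell>0$ be small, with $1/\ell$ an integer, and let $n$ be large. Put $b:=\lceil C_0\log^2n\rceil$ with $C_0$ a large absolute constant, and $M:=nb$. Divide $[0,\ell]$ into $M$ equal slots, grouped into $n$ blocks of $b$ slots. Let $\mathsf e_k\ge0$ be a smooth $\ell$-periodic bump, supported inside slot $k$ in each period, with maximum $1$ and slope at most $3M/\ell$. For $t\in[-3,3]^M$ define
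\[
\varphi_t:=-\tfrac34+\ell\sum_{k=1}^Mt_k\mathsf e_k .
\]
Then $|\varphi_t(x)-\varphi_t(x')|\le\min(6\ell,9M|x-x'|)$. Consequently,
\begin{equation}\label{eq:holder}
\varphi_t\in\W_\beta\quad\text{if}\quad\ell\le\tfrac1{12}\ \text{ and }\ 9M\le(6\ell)^{-2\kappa}.
\end{equation}

Let $Q$ be the symmetric matrix of $t\mapsto q(\sum t_k\mathsf e_k)$, and let $\mathbf 1_i\in\R^M$ be the indicator of block $i$. Let $\Pi$ be the orthogonal projection onto the span of $Q\mathbf 1_1,\dots,Q\mathbf 1_n$. Call slot $k$ \emph{good} if $\Pi_{kk}\le4/b$. Since $\operatorname{tr}\Pi\le n$, at least $3M/4$ slots are good.

Let $\mathcal X:=\{0,1\}^n$, with elements $\xi$. An element $\eta$ of $\mathcal Y$ consists, for each block $i$, of a bit $\eta_i$, a sign $\varsigma_i$ and a slot $k_i$ in that block. Let $W(\eta)\in\R^M$ have the entry $\eta_i\varsigma_i$ at each good $k_i$, and zeros elsewhere. Set
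\[
U(\xi):=\sum_i\xi_i\mathbf 1_i,\qquad
V(\eta):=\begin{cases}(I-\Pi)W(\eta)&\text{if }\|\Pi W(\eta)\|_\infty\le\frac18,\\0&\text{otherwise.}\end{cases}
\]
The wall associated with $(\xi,\eta)$ is $\varphi_t$ with $t=U(\xi)+V(\eta)$.

Call a function on $\mathcal X\times\mathcal Y$ \emph{additive} if it has the form $u_1(\xi)+u_2(\eta)$. Since $V\in\ker\Pi$, we have $U^{\mathsf T}QV=0$. It follows that
\begin{equation}\label{eq:additive}
\mathcal L\varphi_t\ \text{ and }\ q(\varphi_t-\tilde\varphi)\ \text{ are additive, for every linear $\mathcal L$ and every $\tilde\varphi$.}
\end{equation}

For $s\in[0,1]$, define a probability $\Prob_s$ on $\mathcal X\times\mathcal Y$ as follows. The pairs $(\xi_i,\eta_i)$ are independent, each bit has mean $1/3$, and $\Prob_s(\xi_i=\eta_i=1)=s/9$. Signs and slots are uniform and independent of everything else. The marginals do not depend on $s$, and $\Prob_1$ is their product.

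\begin{lemma}\label{lem:gap}
Let $Z$ be either $(\frac34-\alpha)/\ell$ or $\frac{49}{16}(g-\frac47)/\ell$, evaluated on this family, and let $s_*:=96/n$. If $\ell$ is small enough and $n$ large enough, then $|Z|\le3$ and $\E_{s_*}Z-\E_0Z\ge\frac14$.
\end{lemma}
\begin{proof}
Take the first choice of $Z$ and put $\bar t:=\max(0,t_1,\dots,t_M)\le\frac{17}8$. Lemma~\ref{lem:compare}(ii) gives $\bar t-\frac1\pi\le Z\le\bar t$. Under $\Prob_0$, the vectors $U$ and $W$ have disjoint supports, so $Z\le\frac98$.

Each $(\Pi W)_l$ is a sum of $n$ independent centered terms. They are bounded by $2/\sqrt b$, since $|\Pi_{lk}|\le\sqrt{\Pi_{kk}}$. Their total variance is at most $b^{-1}\sum_k\Pi_{lk}^2\le1/b$. Bernstein's inequality gives
\[
\Prob_s\bigl(\|\Pi W\|_\infty>\tfrac18\bigr)\le2Me^{-c\sqrt b}\le0.02
\]
for $C_0$ large. Let $\varrho_i$ be the fraction of good slots in block $i$. The probability that no block has $\xi_i=\eta_i=\varsigma_i=1$ and $k_i$ good is $\prod_i(1-s\varrho_i/18)\le e^{-sn/24}$. At $s=s_*$ this is below $0.02$. So $\bar t\ge\frac{15}8$ with probability at least $0.96$, and
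\[
\E_{s_*}Z\ge0.96\cdot\tfrac{15}8-\tfrac1\pi>\tfrac98+\tfrac13 .
\]
The second choice equals $Z/(1-4\ell Z/7)=Z+O(\ell)$, so the claim holds for it too.
\end{proof}

\subsubsection{A Trace Norm Estimate}
For a function $F$ on $\mathcal X\times\mathcal Y$, let $\|F\|_*$ be the infimum of $\sum_i\|u_i\|\|u_i'\|$ over representations $F=\sum_iu_i(\xi)u_i'(\eta)$. The norms are those of $L^2$ for the two marginals. The singular value decomposition gives
\begin{equation}\label{eq:svd}
\|F\|_*\le\sqrt{\rank F}\,\|F\|_{L^2(\Prob_1)} .
\end{equation}

\begin{proposition}\label{prop:trace}
Under the assumptions of Lemma~\ref{lem:gap}, let $m:=\lfloor\sqrt n/70\rfloor$. There is a probability $\mu$ on $\mathcal X\times\mathcal Y$ such that every $F$ at distance less than $\ell/256$ from $g$ or from $\alpha$ in $L^2(\mu)$ satisfies
\[
\|F\|_*\ge\frac{2^m\ell}{192},\qquad\rank F\ge\Bigl(\frac{2^m\ell}{768}\Bigr)^2 .
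\]
\end{proposition}
\begin{proof}
Under $\Prob_s$, the bits $\xi_i$ and $\eta_i$ have correlation $(s-1)/2$. Given $u(\xi)$ and $u'(\eta)$, average $u'$ over signs and slots, and expand both functions in the orthonormal basis of products of standardized bits. This gives
\[
\E_s[uu']=\sum_{I\subset\{1,\dots,n\}}\Bigl(\frac{s-1}2\Bigr)^{|I|}\hat u(I)\hat u'(I),\qquad\sum_I|\hat u(I)\hat u'(I)|\le\|u\|\|u'\| .
\]
Hence $s\mapsto\E_sF$ is within $2^{-m}\|F\|_*$ of a polynomial of degree at most $m$, uniformly on $[0,1]$.

For such a polynomial $P$, Markov's inequality gives
\[
|P(s_*)-P(0)|\le2m^2s_*\|P\|_{C[0,1]}\le\tfrac1{24}\|P\|_{C[0,1]}.
\]
By the Hahn--Banach theorem, this functional is represented by a signed measure $\omega_0$ on $[0,1]$ of total variation at most $\frac1{24}$. Let $\omega$ be the unit mass at $s_*$, minus the unit mass at $0$, minus $\omega_0$. Then $\|\omega\|\le3$, and $\omega$ annihilates polynomials of degree at most $m$. By Lemma~\ref{lem:gap},
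\[
\int\E_sZ\,d\omega(s)\ge\tfrac14-\tfrac3{24}=\tfrac18 .
\]
Define $\mu:=(\Prob_1+\int\Prob_s\,d|\omega|(s))/(1+\|\omega\|)$.

Let $\tilde F$ be obtained from $F$ by the affine map that takes the target to $Z$. This map has slope at most $4/\ell$ in absolute value. If $\|F\|_*<2^m\ell/192$, then
\[
\Bigl|\int\E_s\tilde F\,d\omega\Bigr|\le\frac4\ell\cdot3\cdot2^{-m}\|F\|_*\le\frac1{16}.
\]
Thus $\int\E_s|\tilde F-Z|\,d|\omega|\ge\frac1{16}$ and $\E_\mu|\tilde F-Z|\ge\frac1{64}$. The error of $F$ is then at least $\ell/256$, a contradiction. Finally, $\Prob_1\le4\mu$ implies $\|F\|_{L^2(\Prob_1)}\le4$, and the rank bound follows from \eqref{eq:svd}.
\end{proof}

\subsubsection{Combining the Estimates}
\begin{lemma}\label{lem:units}
Let $X$ be additive.
\begin{enumerate}[(i)]
\item If $I$ is an interval containing the range of $X$, then $\|\sigma(X)\|_*\le(n+1)(\sup_I|\sigma|+\operatorname{Var}_I\sigma)$.
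\item If $X\ge0$ and $0<\varepsilon\le\frac12$, then $\Psi(X)$ is uniformly within $\varepsilon$ of a function of rank at most $C_\Psi\log^2(1/\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:units}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Take $\ell:=1/\lfloor1/(600\delta)\rfloor$, so that $2\delta<\ell/256$. Let $n$ be the largest integer allowed by \eqref{eq:holder}. Then $m\ge c_\beta\delta^{-\kappa}/\log(1/\delta)$ for small $\delta$. Let $\mu$ be the distribution of the wall under the measure of Proposition~\ref{prop:trace}. Below, powers of $\delta$ are absorbed by decreasing $c$.

By \eqref{eq:additive} and Lemma~\ref{lem:units}(i), a shallow network has $\|F\|_*\le(n+1)\size(F)$. This proves the first claim of (i). A cosine of an additive function has rank at most two, and an exponential of one has rank one. The rank bound therefore proves the last claims of (i) and (ii).

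For general $\Psi$, apply Lemma~\ref{lem:units}(ii) to each term with $\varepsilon=\delta/(1+\sum|c_i|)$. This gives a function within $2\delta$ of the target, of rank at most $1+C_\Psi K\log^2(1/\varepsilon)$. The rank bound proves the remaining claim.
\end{proof}

\begin{remark}
Let the roughness scale be $\epsilon$. The Navier law for Couette flow in a channel of unit height gives the profile $(y+\epsilon\alpha)/(1+\epsilon\alpha)$, so a slip error $\delta$ changes the macro flow by an amount of order $\epsilon\delta$. A macroscopic tolerance $\epsilon^{3/2}$, the order of the periodic wall law error in \cite{JM}, corresponds to $\delta=\epsilon^{1/2}$. On $\W_{1/2}$, the chain kernel then needs $\epsilon^{-C}$ examples. A squared exponential kernel needs at least $\exp(c\,\epsilon^{-1/4}/\log(1/\epsilon))$ for the worst distribution.
\end{remark}

\section{Discussion and Outlook}\label{sec:discussion}
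For the periodic micro problem, retraining on each new roughness distribution is avoidable in principle. One training set of polynomial size, or one FNO of logarithmic width and depth, serves all admissible walls. What these models have in common is that they test whether squares of many sizes are free of solid. Such a test takes a maximum of wall heights, and this operation is what makes shallow networks and radial kernels expensive on steep walls.

The results have several limitations. The exponents $C$ are absolute but not estimated, and we claim no speed-up over a classical solver. Theorem~\ref{thm:deep} shows that suitable weights exist, not that training finds them. Its FNO acts on a two-dimensional image, whereas the network of \cite{STO} acts on the boundary curve of a closed micro domain. Constructing the training set in Theorem~\ref{thm:data}(ii) requires finding walls on which the current prediction fails.

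The lower bounds concern a distribution constructed for the purpose, and models that act on the wall height. They do not decide the cost under the Gaussian process used in \cite{STO}, or after a nonlinear encoding of the geometry. We have shown that the exponent $\kappa$ is sharp for shallow networks, but not for radial kernels. In three dimensions, our conformal proof of Lemma~\ref{lem:frame} would have to be replaced.

\appendix
\section{Appendix}
\subsection{Comparison Estimates}\label{app:compare}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By density it suffices to consider smooth competitors $u\in\Theta_1+\R\Theta_0+C_c^\infty(\Omega)$, extended by zero below the wall.

(i) We may assume that $t:=\|\varphi-\tilde\varphi\|_\infty$ is small. Fix a smooth $\chi(y)$ equal to $1$ for $y\le0$ and to $0$ for $y\ge\frac12$. If $u$ is a competitor for $\varphi$, then $\tilde u(x,y):=u(x,y-t\chi(y))$ vanishes near $\{y\le\varphi+t\}$ and equals $u$ near the lid. It is therefore a competitor for $\tilde\varphi$. The chain rule and Poincar\'e's inequality give $\|\tilde u\|_a\le(1+Ct)\|u\|_a$. Take infima and exchange the two walls.

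(ii) Let $y_0:=\max\varphi$. Comparison with the flat wall at $y_0$ gives $\alpha\ge-y_0$. For the other bound, let $u_1:=\partial_yu$. It equals $1$ on the lid, and below $y_0$ it vanishes on vertical lines spaced $\ell$ apart. By the one-dimensional Poincar\'e inequality between these lines, $\bar u:=\int_\T u_1(x,y_0)\,dx$ satisfies
\[
\bar u^2\le\int_\T u_1(x,y_0)^2\,dx=2\int_{y<y_0}u_1\partial_yu_1\le\frac\ell\pi\int_{y<y_0}|\nabla u_1|^2 .
\]
Consequently
\[
\|u\|_a^2\ge\frac{\pi\bar u^2}\ell+\frac{(1-\bar u)^2}{1-y_0}\ge\frac1{1-y_0+\ell/\pi},
\]
which gives $\alpha\le-y_0+\ell/\pi$.
\end{proof}

\subsection{Frame Estimates}\label{app:frame}
\begin{proof}[Proof of Lemma~\ref{lem:gram}]
For $\mu\ne*$, the Hessian of $B_\mu$ has mean zero and $L^1$ norm at most $C2^{-|\mu|}$. Its support has diameter at most $C2^{-|\mu|}$. Hence
\[
|a(u,B_\mu)|\le C4^{-|\mu|}\operatorname{Lip}(\nabla^2u).
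\]
We apply this to $u=B_\lambda$ with $|\lambda|\le|\mu|$, for which $\operatorname{Lip}(\nabla^2u)\le C4^{|\lambda|}$. We also apply it to $u=\Theta_1$ and, using \eqref{eq:smooth}, to $u=(1-\zeta)\Phi_h$. This gives the entrywise bounds.

The block of $w$ between levels $j$ and $j+i$ has at most $C4^i$ nonzero entries for each coarse index, and at most $C$ for each fine index. By Schur's test, its norm is at most $C2^{-i}$. The corresponding blocks of $\Sigma w\Sigma^{-1}$ and $(w_{\lambda\mu}^{3/4})$ have norm at most $C2^{-i/2}$. These bounds are summable in $i$. The claims on $v$ hold because level $j$ has at most $C4^j$ indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We first show that
\begin{equation}\label{eq:rellich}
\int_{S\cap\Omega}\frac{u^2}{d^4}\le C\|u\|_a^2\qquad\text{for }u\in C_c^\infty(\Omega).
\end{equation}
Let $\rho$ be the hyperbolic density of $\Omega$, that is, the conformal pullback of the density $1/y$ on the upper half-plane. Then $\Delta\log\rho=\rho^2$, and $\rho\ge c/d$ by Koebe's theorem. For $u$ compactly supported in $\Omega$, Hardy's inequality on the half-plane and conformal invariance give $\int\rho^2u^2\le4\int|\nabla u|^2$, as in \cite{An}. The function $P:=\rho^2$ satisfies $\Delta P=2P^2+|\nabla P|^2/P$, and
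\[
\int u^2\Delta P=-2\int u\nabla u\cdot\nabla P\le\int u^2\frac{|\nabla P|^2}P+\int P|\nabla u|^2 .
\]
Therefore $2\int\rho^4u^2\le\int\rho^2|\nabla u|^2\le4\int|\nabla^2u|^2$. For periodic $u$, apply this to $\chi(x/R)u$ with a fixed cutoff $\chi$, divide by $R$ and let $R\to\infty$. This proves \eqref{eq:rellich}.

Next we decompose $u\in C_c^\infty(\Omega)$. Norms without a subscript are those of $L^2(\T\times\R)$. Let $P_j$ be the orthogonal projection onto all periodic bicubic splines of mesh $2^{-j}$. We use three standard facts \cite{Sch}:
\begin{itemize}
\item The B-splines that do not vanish on a grid cell are linearly independent there.
\item Each B-spline of level $j$ is a combination of those of level $j+1$ whose centers are within distance $2^{-j}$ of its own.
\item $\|u-P_ju\|\le C8^{-j}\|\nabla^3u\|$ for $u\in H^3$.
\end{itemize}
Applying the last fact to the part of $u$ with frequencies $|\xi|\le2^j$, we obtain
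\[
\sum_j16^j\|u-P_ju\|^2\le C\int|\hat u(\xi)|^2\sum_j16^j\min(1,2^{-j}|\xi|)^6\,d\xi\le C\|u\|_a^2 .
\]
Let $u_j$ be $P_ju$ with only the safe B-splines retained. The others are supported in $N_j:=\{d<10\cdot2^{-j}\}$. Local linear independence gives $\|P_ju-u_j\|\le C\|P_ju\|_{L^2(N_j)}$, so
\[
\|u-u_j\|\le C\|u-P_ju\|+C\|u\|_{L^2(N_j)} .
\]
Since $\sum_j16^j\mathbf 1_{N_j}\le Cd^{-4}$ in $\Omega$, \eqref{eq:rellich} gives $\sum_j16^j\|u-u_j\|^2\le C\|u\|_a^2$.

By the second fact, a safe B-spline refines into safe ones. So $u_j-u_{j-1}$ is a combination of safe B-splines of level $j$, where we put $u_2:=0$. The sum of its squared coefficients is at most $C16^j\|u_j-u_{j-1}\|^2$. Summing over $j$ gives
\begin{equation}\label{eq:split}
u=\sum_{\lambda\ \mathrm{safe}}c_\lambda B_\lambda,\qquad\sum_\lambda c_\lambda^2\le C\|u\|_a^2 .
\end{equation}
The series converges in $H^2$ because $A$ is bounded.

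If $u=t\Theta_0+u_0$ with $u_0\in C_c^\infty(\Omega)$, then $t$ is the trace of $u$ on the lid. So $|t|+\|u_0\|_a\le C\|u\|_a$, and \eqref{eq:split} still holds. Now $\|u\|_a^2=\sum_\lambda c_\lambda a(u,B_\lambda)$, and the Cauchy--Schwarz inequality proves the claim on a dense subspace. Both sides are continuous on $H(\Omega)$.
\end{proof}

\subsection{Functions of Additive Arguments}\label{app:units}
\begin{proof}[Proof of Lemma~\ref{lem:units}]
Write $X=u_1(\xi)+u_2(\eta)$.

(i) Order the $2^n$ points of $\mathcal X$ by $u_1$. For each $\eta$, the set $\{\xi:X>t\}$ is a final segment. It is thus a disjoint union of dyadic intervals, at most one of each of the $n+1$ lengths. The contribution of one length to $\mathbf 1[X>t]$ is $\sum_i\mathbf 1_{\mathcal X_i}(\xi)\mathbf 1_{\mathcal Y_i}(\eta)$, with disjoint sets $\mathcal X_i$ and disjoint sets $\mathcal Y_i$. Its trace norm is at most $1$ by the Cauchy--Schwarz inequality. Hence $\|\mathbf 1[X>t]\|_*\le n+1$. On the finite range of $X$, the function $\sigma$ is one of its values plus a combination of such steps, whose coefficients have absolute sum at most $\operatorname{Var}_I\sigma$.

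(ii) After moving a constant, we may assume $u_1,u_2\ge0$. Choose $R\le\varepsilon^{-C_\Psi}$ with $\Psi(R)\le\varepsilon$ and $1-\Psi(1/R)\le\varepsilon$. On rows with $u_1\ge R$, approximate $\Psi(X)$ by zero. On rows with $u_1\le1/R$, use $\Psi(u_2)$; by convexity the error is at most $1-\Psi(u_1)$.

The remaining rows fall into $O(\log R)$ groups with $2^j\le u_1<2^{j+1}$. The function $s\mapsto\Psi(s+u_2)$ is holomorphic and bounded by $1$ for $\operatorname{Re}s>0$. On the $j$th group, its Taylor series about $3\cdot2^{j-1}$ converges with ratio at most $\frac13$. Each term has rank at most one, and $O(\log(1/\varepsilon))$ terms suffice.
\end{proof}

\subsection{Networks on H\"older Graphs}\label{app:networks}
Constants in this subsection may depend on $\beta$. Let $\tilde\varphi$ be the piecewise linear interpolant of $\varphi\in\W_\beta$ at $J:=\lceil\delta^{-1/\beta}\rceil$ equispaced points. Then $|g(\varphi)-g(\tilde\varphi)|\le C\delta$ by Lemma~\ref{lem:compare}(i), and $\tilde\varphi$ has slope at most $M:=J^{1-\beta}\le C\delta^{-2\kappa}$. It suffices to approximate $g(\tilde\varphi)$ within $C\delta$ and then rescale $\delta$.

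For $\lambda=(j,z)$, choose at most $CM$ points $x_i$ in $z_1+2^{-j}[-3,3]$, including the endpoints, with spacing at most $2^{-j}/M$. The numbers $X_{\lambda,i}:=2^j(z_2-\tilde\varphi(x_i))$ are affine in the point values of $\varphi$. For any $\chi\colon\R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals $1$ on $[5,\infty)$, put $D_*:=1$ and
\begin{equation}\label{eq:soft}
D_\lambda:=\mathbf 1[z_2+3\cdot2^{-j}<1]\prod_i\chi(X_{\lambda,i}).
\end{equation}
This is a mask for $\tilde\varphi$. Indeed, a safe index has all $X_{\lambda,i}\ge8$. If $D_\lambda>0$, the slope bound gives $\tilde\varphi<z_2-3\cdot2^{-j}$ on the whole interval, so $d(z)>3\cdot2^{-j}$.

Pair Proposition~\ref{prop:chains} with $e_x$ and discard the chains for which an indicator in \eqref{eq:soft} vanishes. For every such $\chi$ we obtain
\begin{equation}\label{eq:products}
\Bigl|g(\tilde\varphi)-\sum_\gamma a_\gamma\prod_{X\in I_\gamma}\chi(X)\Bigr|\le\delta .
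\end{equation}
There are at most $\delta^{-C}$ terms, and $\sum|a_\gamma|\le\delta^{-C}$. Each $I_\gamma$ is a list of at most $CM\log(1/\delta)$ affine functions, all bounded by $\delta^{-C}$. Neither $a_\gamma$ nor $I_\gamma$ depends on $\chi$.

\begin{proof}[Proof of Theorem~\ref{thm:deep}(ii)]
For $p=1,\dots,P$, let $\chi_p$ be the ramp that rises from $0$ to $1$ on $[4+\frac{p-1}P,4+\frac pP]$. It is a linear combination of two ReLU units, so
\[
F:=\frac1P\sum_{p=1}^P\sum_\gamma a_\gamma\relu\Bigl(1-\sum_{X\in I_\gamma}\bigl(1-\chi_p(X)\bigr)\Bigr)
\]
has two hidden layers. Fix $\varphi$. Each $X$ lies in the interior of at most one of the $P$ intervals. So for all but $\delta^{-C}$ values of $p$, every $\chi_p(X)$ is $0$ or $1$. For those $p$, the sum over $\gamma$ is the one in \eqref{eq:products}. For the other $p$, it is bounded by $\sum|a_\gamma|$. Hence $|F-g(\tilde\varphi)|\le\delta+\delta^{-C}/P$, and we take $P$ polynomially large.
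\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Take $\chi$ linear on $[4,5]$. It suffices to approximate each product in \eqref{eq:products} within $2\varepsilon$, where $\varepsilon$ is a fixed power of $\delta$. After padding with ones, each product has $m$ factors, with $2\le m\le CM\log(1/\delta)$.

Extend $\chi$ from the range of the functions $X$ to a periodic $1$-Lipschitz function with values in $[0,1]$ and period at most $\delta^{-C}$. Replace it by a Fej\'er mean of degree at most $\delta^{-C}$ with uniform error $\varepsilon/m$. The factors stay in $[0,1]$, and the product changes by at most $\varepsilon$.

We now lower the degree with Chebyshev polynomials, as in \cite{NS}. On $\{0,1\}^m$, the polynomial
\[
T_n\Bigl(\frac{t_1+\dots+t_m}{m-1}\Bigr)\Big/\,T_n\Bigl(\frac m{m-1}\Bigr)
\]
is bounded by $1$ and differs from $t_1\cdots t_m$ by at most $2e^{-cn/\sqrt m}$. This is at most $\varepsilon$ for some $n\le C\sqrt m\log(1/\delta)$. Its multilinear reduction satisfies the same error bound on $[0,1]^m$. It has at most $(m+1)^n$ monomials, each of degree at most $n$. Their coefficients are bounded by $2^n$, by M\"obius inversion.

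Substitute the Fej\'er means, expand, and take real parts. The result is a sum of at most $\delta^{-Cn}$ cosines of affine functions of $\varphi$. The amplitudes are at most $2^n$, and the arguments range over intervals of length at most $n\delta^{-C}$. Summing over $\gamma$, the logarithm of the size is at most
\[
Cn\log(1/\delta)\le C\sqrt M\log^{5/2}(1/\delta)\le C\delta^{-\kappa}\log^{5/2}(1/\delta).\qedhere
\]
\end{proof}

\end{document}
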